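# Minimum Error Entropy Principle for Individual Noise Vectors: A Hardy Inequality Characterizes the Attainable Stable Risks in Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum error entropy (MEE) principle aims to turn structure in the noise into accuracy. This paper determines how far any method can do so in kernel regression with $N$ random inputs and an arbitrary noise vector $\varepsilon$ that does not depend on them. We assume polynomial eigenvalue decay and regularity $r>1/2$, and we use truncated asymptotic risk. Let a level $\sigma(\varepsilon)$ be assigned to every noise vector, and let it be stable, that is, Lipschitz and bounded below with subpolynomial constants. We prove that one estimator can match Pinsker's bound for Gaussian noise of level $\sigma(\varepsilon)$, at every $\varepsilon$ whose level is below a small power of $N$, if and only if $\sigma^{-2}$ satisfies a Hardy inequality on $\mathbb R^N$. The constant is exact. Whenever the inequality holds, a semi-supervised gradient method for an entropy loss is such an estimator. As a consequence, every lossless code for the quantized noise gives an estimator whose effective noise variance is at most the entropy power of the code length, on a subpolynomial range of levels.

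**Keywords:** information theoretical learning; MEE algorithm; semi-supervised approach; Hardy inequality; Pinsker's bound; reproducing kernel Hilbert spaces

## 1. Introduction

The MEE principle [1,2] fits a function $g$ by making the residuals $e_i=y_i-g(x_i)$ as concentrated as possible. Its usual form minimizes

$$-\log\sum_{i,j}G\big((e_i-e_j)^2/h^2\big)$$

for a window $G$ and a scaling parameter $h$. The motivation is that non-Gaussian noise has structure which its variance does not reveal.

Wang and Hu [3] proved that a semi-supervised distributed gradient method for this criterion attains the minimax rate of kernel least squares. Related results are in [4,5] and, for other robust losses, in [6]. These analyses let $h$ tend to infinity and treat the algorithm as a perturbation of least squares. They show that nothing is lost in the rate. They leave open what can be gained, by entropy or by any other method.

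We answer this question for noise that is independent of the inputs, the main setting in which MEE is known to be consistent without a large $h$ [7]. By conditioning, we may regard such noise as a deterministic vector $\varepsilon\in\mathbb R^N$. An estimator then has a risk at each $\varepsilon$, which can be expressed as an equivalent Gaussian noise level $\sigma(\varepsilon)$. Least squares corresponds to $\sigma(\varepsilon)=|\varepsilon|/\sqrt N$. The problem is to decide which functions $\sigma$ can occur.

Earlier work treats particular kinds of noise. For i.i.d. noise, the Fisher information bound is attained by adaptive and minimum entropy estimators [8,9], and it gives the sharp nonparametric constant [10]. The best convex loss is found in [11], and least favorable laws in convex classes go back to [12]. Random inputs are used against deterministic noise in [13,14], and unknown unequal variances are studied in [15]. To our knowledge, no description of all attainable risk functions was available.

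This paper makes three contributions.

1. Among stable functions $\sigma$, we characterize the attainable ones by a Hardy inequality, with the exact constant.
2. We show that each of them is attained by a gradient method for an entropy of the whole residual vector. In this sense entropy losses form a complete class.
3. We derive an entropy power bound for arbitrary codes, minimax bounds for arbitrary noise sets of moderate radius, and a sharp limit on the number of noise models to which one can adapt for free.

Several ideas are borrowed. Superharmonic functions, the expression $2\operatorname{div}F-|F|^2$ and Dirichlet eigenvalues are classical in the estimation of a normal mean [16–18]. There they live on the parameter space, and here on the space of noise vectors. We also use the Allegretto–Piepenbrink principle and IMS localization [19], Lasry–Lions regularization [20], Pinsker's filter [21] and the van Trees inequality [22].

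**Table 1.** Main notation.

| Notation | Meaning |
|---|---|
| $\lvert\cdot\rvert$, $\mathbf 1$ | Euclidean norm and the vector of ones in $\mathbb R^N$ |
| $\Sigma$, $\hat\Sigma$ | covariance operator and its estimate from unlabeled data |
| $\mathcal G$ | class of target functions |
| $R(\tau)$, $\lambda(\tau)$ | Pinsker's bound and its cut-off |
| $\sigma_N$, $L_N$ | noise level function and its stability constant |
| $\Lambda(\Omega)$ | bottom of the Dirichlet spectrum of $\Omega$ |
| $\Psi_h$, $F$ | entropy loss and its gradient |

## 2. Algorithms and Main Results

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with $K(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H_K$. We observe

$$y_i=g_\rho(x_i)+\varepsilon_i,\qquad i=1,\dots,N,$$

and $S\ge N$ unlabeled inputs $x_1^*,\dots,x_S^*$. All inputs are independent with law $\rho_{\mathcal X}$. The vector $\varepsilon$ is deterministic and unknown.

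Put $k_x=K_x-\mathbb EK_X$ and $\Sigma=\mathbb E\,k_X\otimes k_X$, so that $\|\Sigma\|\le1$. As usual for MEE, errors are measured modulo constants:

$$\|g\|_\rho^2=\operatorname{Var}g(X)=\|\Sigma^{1/2}g\|_K^2 .$$

Throughout, the positive eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ of $\Sigma$ and the target satisfy

$$\gamma_j\asymp j^{-1/\beta},\quad 0<\beta<1,\qquad g_\rho\in\mathcal G=\{\Sigma^{r-1/2}\phi:\|\phi\|_K\le1\},\quad r>\tfrac12. \tag{1}$$

For the pairwise kernel with features $K_x-K_u$, the second condition is the regularity condition of [3], up to normalization.

Let $w_\lambda(\gamma)=(1-(\lambda/\gamma)^r)_+$ and $\tilde w_\lambda(\gamma)=w_\lambda(\gamma)/\gamma$, both zero at $\gamma=0$. For $\tau>0$, define $\lambda=\lambda(\tau)$ by $\lambda^r=\tau\sum_j\gamma_j^{-r}w_\lambda(\gamma_j)$. Pinsker's bound is

$$R(\tau)=\tau\sum_jw_\lambda(\gamma_j)=\lambda^{2r}+\tau\sum_jw_\lambda(\gamma_j)^2, \tag{2}$$

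and $\lambda(\tau)$ minimizes the last expression over $\lambda$ [21]. It is the asymptotic minimax risk over $\mathcal G$ in the Gaussian sequence model with variance $\tau$. Gaussian regression noise of variance $\sigma^2$ corresponds to $\tau=\sigma^2/N$.

**Definition 1.** Functions $\sigma_N:\mathbb R^N\to(0,\infty)$ are *stable* if, for some $1\le L_N=N^{o(1)}$ and all large $N$,

$$\sigma_N\ge1/L_N,\qquad|\sigma_N(\varepsilon)-\sigma_N(\varepsilon')|\le L_N|\varepsilon-\varepsilon'|/\sqrt N .$$

Estimators $\hat g_N$ *achieve* $\sigma_N$ on sets $E_N\subset\mathbb R^N$ if, for every $A>0$,

$$\limsup_{N\to\infty}\ \sup_{g_\rho\in\mathcal G,\ \varepsilon\in E_N}\mathbb E\min\Big\{\frac{\|\hat g_N-g_\rho\|_\rho^2}{R(\sigma_N(\varepsilon)^2/N)},A\Big\}\le1. \tag{3}$$

We call $\sigma_N$ *attainable* if it is achieved on $\{\sigma_N\le N^\kappa\}$ for some $\kappa>0$. The estimators here may be randomized and may know $\rho_{\mathcal X}$.

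We now describe the algorithm. Let $Q\ge0$ be a nonzero function in $L^2(\mathbb R^N)$, let $W$ be a standard Gaussian vector, and put $Q_h(e)=\mathbb EQ(e+hW)$. Since $Q_h^2$ is proportional to a probability density, $P_h=-\log Q_h^2$ is a code length for the residual vector, up to a constant. The *entropy loss* is its regularization

$$\Psi_h(e)=\mathbb E\sup_z\big\{P_h(z)-2|e+hW-z|^2/h^2\big\},\qquad F=\nabla\Psi_h .$$

Let $\hat\Sigma$ be the average of $\frac12(K_{x^*_{2j}}-K_{x^*_{2j-1}})^{\otimes2}$ over $j\le S/2$. For a small $\kappa>0$, put

$$q=N^\kappa,\qquad T=1+\lceil1/\kappa\rceil,\qquad\lambda_0=\lambda(1/N).$$

Start from $g_1=0$. For $t=1,\dots,T$, let $e_t=(y_i-g_t(x_i))_{i\le N}$ and compute

$$U_t=\frac1{2N}\sum_{i,j}\big(F_i(e_t)-F_j(e_t)\big)(K_{x_i}-K_{x_j}),\qquad D_t=\operatorname{div}F(e_t), \tag{4}$$

$$g_{t+1}=\Pi_t\Big[\tilde w_\lambda(\hat\Sigma)\big(\hat\Sigma g_t+U_t/D_t\big)\Big], \tag{5}$$

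where $U_t/D_t$ is read as zero if $D_t=0$. The parameters are as follows.

- For $t<T$, take $h=q$ and $\lambda=\lambda_0$. The map $\Pi_t$ projects onto the unit ball of $\mathcal H_K$ in the norm $\|(\hat\Sigma+\lambda_0)^{1/2}\cdot\|_K$.
- For $t=T$, take $h=1/q$ and $\lambda=\lambda(\sigma_N(e_T)^2/N)$. The map $\Pi_T$ is the identity.

The output is $g_{T+1}$.

For an open set $\Omega\subset\mathbb R^N$, let $\Lambda(\Omega)$ be the infimum of $\int|\nabla u|^2$ over $u\in C_c^\infty(\Omega)$ with $\int u^2=1$, and let $\Lambda(\emptyset)=\infty$.

**Theorem 1 (Main Result).** *Assume (1) and let $\sigma_N$ be stable. The following are equivalent.*

*(a) $\sigma_N$ is attainable.*

*(b) There are $\kappa_0>0$ and $\eta_N\to0$ such that, for large $N$,*

$$4\Lambda(\{\sigma_N<s\})\ge(1-\eta_N)N/s^2\qquad\text{for all }0<s\le N^{\kappa_0}.$$

*(c) There are $\kappa_1>0$ and $\eta_N\to0$ such that, for large $N$ and all $u\in C_c^\infty(\mathbb R^N)$,*

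$$(1-\eta_N)\int\frac{u^2}{\sigma_N^2}\le\frac4N\int|\nabla u|^2+N^{-\kappa_1}\int u^2. \tag{6}$$

*(d) For some functions $Q=Q^{(N)}$ and some $\kappa>0$, algorithm (5) achieves $\sigma_N$ on $\{\sigma_N\le N^\kappa\}$.*

**Remark 1.** The quantity $4\int|\nabla u|^2$ is the Fisher information of a noise density $u^2$. Thus (6) says that, under every noise law, the mean of $\sigma_N^{-2}$ is essentially at most the Fisher information per coordinate. By the theorem, these constraints, one for each known law, are the only obstruction for a single estimator that must work at every individual noise vector. They do not depend on $K$, $\rho_{\mathcal X}$ or $r$.

**Remark 2.** The classical Hardy inequality $(N-2)^2\int u^2/|z|^2\le4\int|\nabla u|^2$ corresponds to least squares. Hardy weights also add over local machines. Suppose that machine $l$ holds $n_l$ labels with noise $\varepsilon^{(l)}$, and that $v_l\ge0$ satisfies $\int v_lu^2\le4\int|\nabla u|^2$ on $\mathbb R^{n_l}$. By Fubini's theorem, every stable $\sigma_N$ with $N/\sigma_N^2\le\sum_lv_l(\varepsilon^{(l)})$ satisfies (6), whatever the number of machines.

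In the corollaries, (1) is assumed, and $M_N$, $1/b_N$ and $1/\omega_N$ are at least $1$ and of order $N^{o(1)}$. The first corollary is a literal form of the MEE principle. It needs no regularity of the code, and it is an individual-sequence counterpart of Stam's inequality [23].

**Corollary 1.** *Let $\ell_N:\mathbb Z^N\to[0,\infty]$ satisfy $\sum_k2^{-\ell_N(k)}\le1$, and put*

$$\sigma_N(\varepsilon)^2=\frac{b_N^2}{2\pi e}\,2^{2\ell_N(\lfloor\varepsilon/b_N\rfloor)/N}.$$

*Then $\sigma_N$ is achieved on $\{\sigma_N\le M_N\}$. The statement fails if $2\pi e$ is replaced by a larger constant.*

For $E\subset\mathbb R^N$, write $E^\omega=\{z:\operatorname{dist}(z,E)<\omega\sqrt N\}$.

**Corollary 2.** *Let $E_N$ be any nonempty subset of a ball of radius $M_N\sqrt N$, and put $s_N^2=N/(4\Lambda(E_N^{\omega_N}))$. The constant level $s_N$ is achieved on $E_N$. For no $\eta\in(0,1)$ is $(1-\eta)s_N$ achieved on $E_N^{2\omega_N}$.*

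**Corollary 3.** *Let $\sigma_{N,1},\dots,\sigma_{N,m_N}$ be stable and satisfy (6), with common $L_N$, $\eta_N$ and $\kappa_1$. If $\log m_N=o(N/L_N)$, then $\min_k\sigma_{N,k}$ is attainable. For every $c>0$, the conclusion can fail with $L_N=1$ and $m_N\le e^{cN}$.*

## 3. Proof of Main Result

We drop the index $N$ where convenient and take $N$ large. Let $\mathcal N(\lambda)=\operatorname{Tr}\Sigma(\Sigma+\lambda)^{-1}$. By (1), $\mathcal N(\lambda)\lesssim\lambda^{-\beta}$. For small $\tau$ and $\lambda=\lambda(\tau)$, it also gives

$$R(\tau)\asymp\lambda^{2r}\asymp\tau\lambda^{-\beta}\asymp\tau\sum_jw_\lambda(\gamma_j)^2 .$$

The minimizing property in (2) then shows that $R$ is increasing and that, for some $c>0$,

$$(1-\eta)R(\tau)\le R((1-\eta)\tau)\le(1-c\eta)R(\tau),\qquad0<\eta<1. \tag{7}$$

By its definition, $\lambda(\tau)$ is increasing and $\lambda(\tau)^r/\tau$ is nonincreasing. Hence

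$$|\log\lambda(\tau)-\log\lambda(\tau')|\le r^{-1}|\log\tau-\log\tau'|. \tag{8}$$

### 3.1. Lower Bound

**Lemma 1.** *Let $\Omega_N$ be open, $\tau_N\le N^{-1/2}$, $4\Lambda(\Omega_N)\le1/\tau_N$ and $\omega_N=N^{-o(1)}$. For any estimators,*

$$\lim_{A\to\infty}\liminf_{N\to\infty}\ \sup\ \mathbb E\min\{\|\hat g_N-g_\rho\|_\rho^2/R(\tau_N),A\}\ge1,$$

*where the supremum is over $g_\rho\in\mathcal G$ and $\varepsilon\in\Omega_N+[-\omega_N,\omega_N]\mathbf 1$. The same holds along subsequences.*

**Proof.** Fix $\alpha\in(0,1)$, on which constants may depend. Choose $u\in C_c^\infty(\Omega)$ with $\int u^2=1$ and $4\int|\nabla u|^2\le(1-\alpha)^{-2}/\tau$. Let $\lambda=\lambda(\tau)$, and let $j$ range over the $O(\lambda^{-\beta})$ indices with $\gamma_j>\lambda$. Let $\varphi_j$ be orthogonal eigenfunctions of $\Sigma$ with $\|\varphi_j\|_\rho=1$.

Put

$$t_j=\tau\min\{(\gamma_j/\lambda)^r-1,\,1/\alpha\},\qquad\theta_j=\sqrt{(1-\alpha)t_j}\,Z_j,\qquad g_\rho=\sum_j\theta_j\varphi_j .$$

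Here the $Z_j$ are i.i.d., the square root of their density lies in $C_c^\infty$, $\mathbb EZ_j^2\le1$, and their Fisher information is at most $(1-\alpha)^{-1}$. A cut-off Gaussian has these properties.

The sum $\sum\theta_j^2\gamma_j^{-2r}$ has mean at most $1-\alpha$, and its terms are independent, nonnegative and $O(\lambda^\beta)$. Hence $\mathbb P(g_\rho\in\mathcal G)\to1$. Moreover $\|g_\rho\|_K^2\le\sum\theta_j^2/\lambda\lesssim\lambda^{2r-1}$, so $|\int g_\rho\,d\rho_{\mathcal X}|\le\omega$.

Draw $\zeta$ independently with density $u^2$, and set $\varepsilon=\zeta-(\int g_\rho\,d\rho_{\mathcal X})\mathbf 1$. Given the inputs, $(\theta,y)$ has density

$$p=\pi(\theta)\,u\Big(y-\sum_j\theta_j\Phi_j\Big)^2,\qquad\Phi_j=(\varphi_j(x_i)-\mathbb E\varphi_j(X))_{i\le N},$$

where $\pi$ is the prior density. Since $\mathbb E\Phi_j\Phi_j^\top=I$ and $\int u\nabla u=0$,

$$4\,\mathbb E\iint(\partial_{\theta_j}\sqrt p)^2\le\frac1{(1-\alpha)^2t_j}+4\int|\nabla u|^2\le\frac{t_j^{-1}+\tau^{-1}}{(1-\alpha)^2}.$$

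Let $\hat\theta_j$ be the covariance of $\hat g$ and $\varphi_j$ under $\rho_{\mathcal X}$, clipped to the smallest interval containing the range of $\theta_j$. Integration by parts gives $\mathbb E\iint(\hat\theta_j-\theta_j)\partial_{\theta_j}p=1$. By the Cauchy–Schwarz inequality,

$$\mathbb E(\hat\theta_j-\theta_j)^2\ge(1-\alpha)^2\frac{t_j\tau}{t_j+\tau}\ge(1-\alpha)^3\tau w_\lambda(\gamma_j).$$

Thus $\sum_j(\hat\theta_j-\theta_j)^2$ has mean at least $(1-\alpha)^3R(\tau)$. It is bounded by $\|\hat g-g_\rho\|_\rho^2$, and also by $A_\alpha R(\tau)$ for a constant $A_\alpha$. Removing the event $g_\rho\notin\mathcal G$ therefore changes its mean by $o(R(\tau))$. Let $\alpha\to0$. □

### 3.2. Construction of the Entropy Loss

The next lemma turns the integral inequality (6) into a pointwise inequality for a vector field whose Lipschitz constant does not depend on the dimension.

**Lemma 2.** *Let $\sigma$ be stable and satisfy (6). There is $Q$ such that, whenever $0<h^2\le N^{\kappa_1}$, the field $F=\nabla\Psi_h$ has the following properties.*

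*(i) $F(e)=\mathbb E\tilde F(e+hW)$ for a smooth $4h^{-2}$-Lipschitz field $\tilde F$ with $|\tilde F|\le4\sqrt N/h$.*

*(ii) The map $e\mapsto(\partial_iF_i(e))_{i\le N}$ is $4h^{-3}$-Lipschitz.*

*(iii) For every $e\in\mathbb R^N$,*

$$2\operatorname{div}F(e)-|F(e)|^2\ge N\Big(\frac{1-\eta_N}{(\sigma(e)+4Lh)^2}-2N^{-\kappa_1}\Big). \tag{9}$$

**Proof.** Put $V=N(1-\eta_N)\sigma^{-2}$ and $a=N^{1-\kappa_1}$. By (6) and the boundedness of $V$, the form

$$\mathfrak a(u)=4\int|\nabla u|^2-\int(V-2a)u^2$$

is coercive on $H^1(\mathbb R^N)$. Let $Q\ne0$ be the unique minimizer of $\mathfrak a(u)-2\int u(z)\exp(-|z|^2)\,dz$. Replacing $Q$ by $|Q|$ does not increase this functional, so $Q\ge0$.

Let $\mathbb E_x$ denote expectation over $z$ with density proportional to $Q(z)\exp(-|x-z|^2/2h^2)$. Testing the Euler–Lagrange equation against this Gaussian factor gives

$$2\Delta P_h(x)-|\nabla P_h(x)|^2=-4\frac{\Delta Q_h(x)}{Q_h(x)}\ge\mathbb E_xV(z)-2a. \tag{10}$$

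Direct differentiation gives

$$\frac{\Delta Q_h}{Q_h}=\frac{\mathbb E_x|x-z|^2}{h^4}-\frac N{h^2},\qquad\nabla P_h=\frac{2\,\mathbb E_x(x-z)}{h^2},\qquad\nabla^2P_h\preceq\frac2{h^2}I .$$

Since $V\ge0$, inequality (10) forces $\mathbb E_x|x-z|^2\le Nh^2+ah^4/2\le4Nh^2$. Hence $|\nabla P_h|\le4\sqrt N/h$ and $\mathbb E_x\sigma(z)\le\sigma(x)+2Lh$. By Jensen's inequality, $\nabla P_h$ satisfies (9) with $2Lh$ in place of $4Lh$.

Put $t=h^2/4$. The map $x\mapsto e=x-t\nabla P_h(x)$ is the gradient of a smooth, strongly convex function, so it is a diffeomorphism of $\mathbb R^N$. The gradient of $e\mapsto\sup_z\{P_h(z)-|e-z|^2/2t\}$ is $\tilde F(e)=\nabla P_h(x)$.

Each eigenvalue $\mu\le1/(2t)$ of $\nabla^2P_h(x)$ gives the eigenvalue $\mu/(1-t\mu)$ of the symmetric matrix $\nabla\tilde F(e)$. This number lies in $[-1/t,1/t]$ and is at least $\mu$. This proves (i), and shows that $\operatorname{div}\tilde F(e)\ge\Delta P_h(x)$. As $|e-x|\le h\sqrt N$, the field $\tilde F$ satisfies (9) with $3Lh$. Averaging over $W$ and using Jensen's inequality on both sides gives (iii).

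Finally, $\partial_iF_i(e)=h^{-1}\mathbb E[W_i\tilde F_i(e+hW)]$. The Cauchy–Schwarz inequality and (i) give (ii). □

### 3.3. Sample Error

Put $\delta=q^{-10}$, $\lambda_-=\delta^2\lambda_0$ and $\nu=\lambda_0^{r-1/2}$. Recall that $\lambda_0\asymp N^{-1/(2r+\beta)}$. We can therefore choose $\kappa$ so small that

$$3\kappa\le\kappa_1,\qquad\nu\le\delta^3,\qquad\text{and, if }r>1,\quad\lambda_-^{-(r-1/2)}N^{-\min\{r-1/2,\,1\}/2}\to0. \tag{11}$$

All symbols $O_P$ and $o_P$ below are uniform over $g_\rho\in\mathcal G$ and $\sigma(\varepsilon)\le q$. We use the dual norms

$$\|f\|_\circ=\|(\Sigma+\lambda_0)^{1/2}f\|_K,\qquad\|f\|_*=\|(\Sigma+\lambda_0)^{-1/2}f\|_K .$$

**Lemma 3.** *The quantity $\vartheta=\|(\Sigma+\lambda_-)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda_-)^{-1/2}\|$ is $O_P(\delta)$. The same holds with $N^{-1}\sum_ik_{x_i}\otimes k_{x_i}$ in place of $\hat\Sigma$. Moreover, simultaneously for all $\lambda\ge\lambda_-$ and all bounded functions $m$,*

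$$\|(\Sigma+\lambda)^{1/2}m(\hat\Sigma)g_\rho\|_K\le(1+o_P(1))\sup_{\gamma\ge0}(\gamma+\lambda)^r|m(\gamma)|, \tag{12}$$

$$\|(\Sigma+\lambda)^{1/2}m(\hat\Sigma)(\Sigma+\lambda)^{1/2}\|\le(1+o_P(1))\sup_{\gamma\ge0}(\gamma+\lambda)|m(\gamma)|. \tag{13}$$

**Proof.** Both empirical operators are averages of independent rank-one terms. In each case the expected squared Hilbert–Schmidt norm of the normalized deviation is

$$O\big(\mathcal N(\lambda_-)/(N\lambda_-)\big)=O(\delta^{-4}\nu^2)=O(\delta^2).$$

This proves the first claims. For $\lambda\ge\lambda_-$ we have $(1-\vartheta)(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq(1+\vartheta)(\Sigma+\lambda)$, which gives (13).

For (12), it suffices to show that $\|(\hat\Sigma+\lambda_-)^{-p}\Sigma^p\|\le1+o_P(1)$ with $p=r-1/2$. If $r\le1$, this follows from the operator monotonicity of $\gamma^{2p}$. If $r>1$, use the standard bound $\|\hat\Sigma^p-\Sigma^p\|\lesssim\|\hat\Sigma-\Sigma\|_{HS}^{\min\{p,1\}}$ [24], together with $\|\hat\Sigma-\Sigma\|_{HS}=O_P(N^{-1/2})$ and (11). □

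Each $F_i$ may depend on all residuals, so (4) is not a sum of independent terms. The following lemma, proved in Appendix A, shows that it is nevertheless almost affine in the error function.

**Lemma 4.** *Let $F$ be as in Lemma 2, and let $0<B\le\min\{h,2\}$ be deterministic. Let $U(f)$ be the first expression in (4) evaluated at $e=\varepsilon+(f(x_i))_{i\le N}$. Put $\xi=U(0)$ and $d=\operatorname{div}F(\varepsilon)$. Then, simultaneously for all $\|f\|_K\le B$,*

$$\|U(f)-\xi-d\,\Sigma f\|_*\le O_P(N/h^2)\Big\{(\delta+B/h)(\|f\|_\circ+\lambda_0^r)+B\lambda_0^r\Big\}.$$

**Proof of Theorem 1.** The implication (d) ⇒ (a) is immediate.

*(a) ⇒ (b).* Let $\sigma$ be achieved on $\{\sigma\le N^{\kappa'}\}$, and put $\kappa_0=\min\{\kappa'/2,1/5\}$. If (b) fails, there are $\eta\in(0,1)$ and, along a subsequence, levels $s\le N^{\kappa_0}$ such that $\Omega=\{\sigma<s\}$ satisfies

$$4\Lambda(\Omega)\le(1-\eta)N/s^2=:1/\tau .$$

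Since $\Omega\ne\emptyset$, we have $s\ge1/L$. Take $\omega=1/(L^2\log N)$. On $\Omega+[-\omega,\omega]\mathbf 1$ we have $\sigma\le(1+o(1))s$, so $\sigma\le N^{\kappa'}$ and $\sigma^2/N\le(1-\eta/2)\tau$. Lemma 1 and (7) now contradict (3).

*(b) ⇒ (c).* For a locally finite family of Lipschitz functions with $\sum_k\chi_k^2=1$, expanding the squares gives

$$\sum_k\int|\nabla(\chi_ku)|^2=\int|\nabla u|^2+\int u^2\sum_k|\nabla\chi_k|^2. \tag{14}$$

Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\chi(\cdot-k)^2=1$. Put $\alpha=1/\log N$ and $\chi_k=\chi(\alpha^{-1}\log\sigma-k)$. Then $\sum_k|\nabla\chi_k|^2\lesssim L^4/(N\alpha^2)=o(1)$.

On the support of $\chi_k$ we have $e^{-2\alpha}s_k<\sigma<s_k$, where $s_k=e^{(k+1)\alpha}$. If $s_k\le N^{\kappa_0}$, then (b) gives

$$(1-\eta_N)e^{-4\alpha}\int\frac{\chi_k^2u^2}{\sigma^2}\le\frac4N\int|\nabla(\chi_ku)|^2 .$$

Otherwise the left side is at most $N^{-2\kappa_0}\int\chi_k^2u^2$, as we may assume $\eta_N\ge0$. Summing and using (14) proves (6) with $\kappa_1=\min\{\kappa_0,1\}$.

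*(c) ⇒ (d).* Take $Q$ from Lemma 2 and $\kappa$ as in (11). Put $f_t=g_\rho-g_t$, so that $\|f_t\|_K\le2$ for $t\le T$. Before projection, the error after step $t$ is

$$(w_\lambda(\hat\Sigma)-I)g_\rho+\tilde w_\lambda(\hat\Sigma)z_t, \tag{15}$$

where

$$z_t=\frac\xi{D_t}+\frac{U_t-\xi-d\,\Sigma f_t}{D_t}+\Big(\frac d{D_t}-1\Big)\Sigma f_t+(\Sigma-\hat\Sigma)f_t. \tag{16}$$

We have $\|\Sigma f_t\|_*\le\|f_t\|_\circ$ and $\|(\Sigma-\hat\Sigma)f_t\|_*\le\vartheta\|f_t\|_\circ$. By Lemma 2(ii),

$$|D_t-d|\le4N\|f_t\|_K/h^3. \tag{17}$$

Write $F_{\rm av}$ for the average of the coordinates of $F$. Then $\xi=\sum_i(F_i(\varepsilon)-F_{\rm av}(\varepsilon))k_{x_i}$. It has mean zero and covariance at most $|F(\varepsilon)|^2\Sigma$.

*Steps $t<T$.* Here $h=q$, and (9) gives $d\gtrsim N/(Lq)^2$. Hence $D_t/d=1+O(L^2/q)$. Since $\mathcal N(\lambda_0)\lesssim N\lambda_0^{2r}$, we have $\|\xi\|_*=O_P(N\lambda_0^r/q)$.

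The projection fixes $g_\rho$ and is nonexpansive in a norm equivalent to $\|\cdot\|_\circ$. So (12), (13) and Lemma 4 with $B=2$ yield

$$\|f_{t+1}\|_\circ\le O_P(L^2/q)\|f_t\|_\circ+O_P(L^2q\lambda_0^r).$$

The number $T$ is fixed, and $(L^2/q)^{T-1}\le N^{-1+o(1)}=o(\lambda_0^r)$. Therefore, with probability tending to one,

$$\|f_T\|_\circ\le q^2\lambda_0^r,\qquad\|f_T\|_K\le q^2\nu .$$

*Step $T$.* Now $h=1/q$. Put $\tau=\sigma(\varepsilon)^2/N$. By (9), $2d-|F(\varepsilon)|^2\ge(1-o(1))/\tau$. Since $d^2\ge|F|^2(2d-|F|^2)$, it follows that

$$d\gtrsim N/q^2,\qquad|F(\varepsilon)|^2/d^2\le(1+o(1))\tau. \tag{18}$$

By (17), $D_T/d=1+O_P(\delta)$. Lemma 4 with $B=q^2\nu$ and (16) give

$$\|z_T-\xi/d\|_*=O_P(q^6\delta\lambda_0^r)=O_P(q^{-4}\lambda_0^r).$$

From now on let $\lambda=\lambda(\tau)$, and let $\hat\lambda$ be the value used by the algorithm. Stability and (8) give $\lambda\ge L^{-4}\lambda_0$ and $\hat\lambda/\lambda=1+o_P(1)$. Hence $\lambda_-=o(\lambda)$, and

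$$\|(\Sigma+\lambda)^{-1/2}(z_T-\xi/d)\|_K=o_P(\lambda^r),\qquad\|(\Sigma+\lambda)^{-1/2}\xi/d\|_K=O_P(\lambda^r).$$

When $\hat\lambda\ge\lambda/2$, the function $|w_{\hat\lambda}-w_\lambda|$ vanishes on $[0,\lambda/2]$ and is at most $|\hat\lambda^r-\lambda^r|\gamma^{-r}$. So (12), (13) and (15) imply

$$\|g_{T+1}-g_\rho-\Gamma\|_\rho=o_P(\lambda^r),\qquad\Gamma=(w_\lambda(\hat\Sigma)-I)g_\rho+\tilde w_\lambda(\hat\Sigma)\xi/d. \tag{19}$$

The vector $\xi$ is independent of $\hat\Sigma$. Apply (12) with $\lambda_-$, use (18), and use $\Sigma\preceq(1+o_P(1))(\hat\Sigma+\lambda_-)$. With $\hat\gamma_j$ the eigenvalues of $\hat\Sigma$, this gives

$$\begin{aligned}\mathbb E\big[\|\Gamma\|_\rho^2\,\big|\,\hat\Sigma\big]&\le(1+o_P(1))\Big\{(\lambda+\lambda_-)^{2r}+\tau\|\Sigma^{1/2}\tilde w_\lambda(\hat\Sigma)\Sigma^{1/2}\|_{HS}^2\Big\}\\&\le(1+o_P(1))\Big\{\lambda^{2r}+\tau\sum_jw_\lambda(\hat\gamma_j)^2\Big\}.\end{aligned}$$

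By the min–max principle, $\hat\gamma_j\le(1+\vartheta)\gamma_j+\vartheta\lambda_-$. For small $\vartheta$, only the $O(\lambda^{-\beta})$ indices with $\gamma_j>\lambda/2$ contribute, and for them $w_\lambda(\hat\gamma_j)\le w_\lambda(\gamma_j)+O(\vartheta)$. The conditional expectation is therefore at most $(1+o_P(1))R(\tau)$.

The function $x\mapsto\min\{x^2,A\}$ is bounded and Lipschitz, and $R(\tau)\asymp\lambda^{2r}$. Thus (19) gives (3). □

### 3.4. Proofs of the Corollaries

A ball of radius $s\sqrt N$ has

$$\operatorname{vol}^{1/N}=(1+o(1))\sqrt{2\pi e}\,s,\qquad4\Lambda=(1+o(1))N/s^2. \tag{20}$$

We also use the Faber–Krahn inequality: among open sets of a given volume, the ball minimizes $\Lambda$ [25].

**Proof of Corollary 1.** We may assume $\{\sigma\le M\}\ne\emptyset$. Put $L=Mb^{-1}\log N$ and

$$\sigma^*(\varepsilon)=\inf\{\sigma(z)+L|\varepsilon-z|/\sqrt N:\sigma(z)\le M\}.$$

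This function is stable, and $\sigma^*\le\sigma$ on $\{\sigma\le M\}$. By Kraft's inequality, $\{\sigma^*<s\}$ lies within distance $s\sqrt N/L$ of a union of at most $(\sqrt{2\pi e}\min\{s,M\}/b)^N$ cubes of side $b$.

Put $x=s/(Lb)$ and $t=\max\{\sqrt x,x\}$. Integrating $\exp(-\operatorname{dist}^2/(2b^2t^2))$ shows that the neighborhood of one cube has volume at most

$$\big[b\,e^{x^2/2t^2}(1+\sqrt{2\pi}\,t)\big]^N\le\big[b(1+7\sqrt x+7x)\big]^N .$$

Since $\min\{s,M\}(\sqrt x+x)\le2s/\sqrt{\log N}$, we obtain $\operatorname{vol}\{\sigma^*<s\}^{1/N}\le(1+o(1))\sqrt{2\pi e}\,s$ uniformly in $s$. The Faber–Krahn inequality and (20) give condition (b) for $\sigma^*$, which proves the first claim.

For sharpness, take $b=1/\log N$ and $M=2$. Use the uniform code on the cubes that meet the ball of radius $(1+b)\sqrt N$. By (20), $\sigma\le1+o(1)$ on this ball. A larger constant would give a level at most $1-\eta$ there. This contradicts (7) and Lemma 1, applied to the ball of radius $\sqrt N$ with $\omega=b$. □

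**Proof of Corollary 2.** By (20), $\omega/2\le s_N\le3M$. The negative statement follows from Lemma 1 with $\Omega=E^\omega$ and from (7).

For the positive statement, put $L=M\omega^{-1}\log N$ and $\sigma=s_N+L\operatorname{dist}(\cdot,E)/\sqrt N$. This function is stable and equals $s_N$ on $E$. The set $\{\sigma<s\}$ is empty for $s\le s_N$. It lies in $E^\omega$ for $s\le L\omega$, and in a ball of radius $2s\sqrt N/\log N$ for larger $s$. Hence (b) holds. □

**Proof of Corollary 3.** Choose $a\to\infty$ with $\log m_N=o(a)$ and $a=o(N/L)$. Put

$$\chi_k^2=\frac{\sigma_k^{-a}}{\sum_j\sigma_j^{-a}},\qquad Y=\sum_k\chi_k^2\sigma_k^{-2}.$$

Differentiation gives $\sum_k|\nabla\chi_k|^2\le\frac{a^2}4\sum_k\chi_k^2|\nabla\log\sigma_k|^2\le a^2L^2Y/(4N)$. Apply (6) for $\sigma_k$ to $\chi_ku$, sum, and use (14):

$$\Big(1-\eta_N-\frac{a^2L^2}{N^2}\Big)\int Yu^2\le\frac4N\int|\nabla u|^2+N^{-\kappa_1}\int u^2 .$$

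Hölder's inequality gives $Y\ge m_N^{-2/a}\max_k\sigma_k^{-2}$. So the stable function $\min_k\sigma_k$ satisfies (c).

For sharpness, recall that a ball of fixed radius $\varrho>1$ can be covered by $\varrho^Ne^{o(N)}$ unit balls [26]. Cover a ball of radius $e^{c/2}\sqrt N$ by at most $e^{cN}$ balls of radius $\sqrt N$ with centers $z_k$. The functions $\sigma_k(\varepsilon)=\max\{1,|\varepsilon-z_k|/\sqrt N\}$ satisfy (6) by the classical Hardy inequality. Their minimum equals $1$ on the large ball, so by (20) it violates (b) at $s=e^{c/4}$. □

## 4. An Example and Conclusions

Suppose that only $|\varepsilon_i|\le M$ is known, with $M$ fixed. Let $E=[-M,M]^N$ and $\omega=1/\log N$. The lowest eigenvalue $\mu(t)$ of $-d^2/dz^2+t\operatorname{dist}(z,[-M,M])^2$ on $\mathbb R$ tends to $\pi^2/(4M^2)$ as $t\to\infty$. Summing over the coordinates with $t=1/\omega$ gives

$$\Lambda(E^\omega)\ge N(\mu(1/\omega)-\omega).$$

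Corollary 2 then gives an upper bound, and Lemma 1 with $\Omega=(-M+\omega,M-\omega)^N$ gives a matching lower bound. In the sense of (3), the exact minimax risk is

$$R\big(M^2/(\pi^2N)\big).$$

The effective variance is $M^2/\pi^2$, although the variance of the noise may be $M^2$.

We have shown that, under (1), a stable noise level function is attainable exactly when it satisfies a Hardy inequality, and that an entropy loss then attains it. The result has the following limits. Unlike [3], it requires noise independent of the inputs and $r>1/2$. The tuning of algorithm (5) uses $r$ and the eigenvalues $\gamma_j$. Finally, for a general $\sigma_N$ the loss involves $N$-dimensional integrals, and we make no claim about its computational cost.

## Appendix A. Proof of Lemma 4

We use the exponential Efron–Stein inequality, in the form given by [27, Theorem 2] with $\theta=1/(2|s|)$.

**Lemma A1.** *Let $Z$ be a bounded function of independent variables, and let $Z^{(j)}$ be obtained by resampling the $j$-th one. Put $V=\sum_j\mathbb E'(Z-Z^{(j)})^2$, where $\mathbb E'$ averages over the resampled variables. Then $\mathbb Ee^{s(Z-\mathbb EZ)}\le\mathbb Ee^{2s^2V}$ for all real $s$.*

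**Proof of Lemma 4.** For $f\in\mathcal H_K$, write $\bar f=f-\mathbb Ef(X)$ and $\bar f(\mathbf x)=(\bar f(x_i))_{i\le N}$. Put $\|f\|_-=\|(\Sigma+\lambda_-)^{1/2}f\|_K\le\|f\|_\circ$. By Lemma 3, with probability tending to one,

$$|\bar f(\mathbf x)|\le\sqrt{2N}\,\|f\|_-\qquad\text{for all }f. \tag{A1}$$

*Step 1: decomposition.* For $|c|\le B$, put

$$\xi(c)=\sum_i(F_i-F_{\rm av})(\varepsilon+c\mathbf 1)\,k_{x_i},\qquad G=F(\varepsilon+c\mathbf 1+\bar f(\mathbf x))-F(\varepsilon+c\mathbf 1).$$

With $c=\mathbb Ef(X)$ we have

$$U(f)=\xi(c)+\sum_iG_ik_{x_i}-G_{\rm av}\sum_ik_{x_i}.$$

The deterministic coefficient vector of $\xi'(c)$ has norm at most $4\sqrt N/h^2$. Hence

$$\mathbb E\sup_{|c|\le B}\|\xi(c)-\xi\|_*\le\int_{-B}^B\mathbb E\|\xi'(c)\|_*\,dc\lesssim NB\lambda_0^r/h^2 .$$

On (A1) we have $|G_{\rm av}|\lesssim\|f\|_\circ/h^2$. Also $\|\sum_ik_{x_i}\|_*=O_P(N\lambda_0^r)=O_P(N\delta)$. Both contributions are within the stated bound.

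Put $Z(c,f,v)=\sum_iG_i\bar v(x_i)$. Let $a$ range over the $O(\log N)$ numbers $2^k\lambda_0^r\le8$, $k\ge0$. By duality, it remains to prove that, with probability tending to one,

$$|Z(c,f,v)-d\langle\Sigma f,v\rangle_K|\lesssim Nh^{-2}(\delta+B/h)\,a \tag{A2}$$

for all such $a$ and all triples with $|c|\le B$, $\|f\|_K\le B$, $\|f\|_\circ\le a$ and $\|v\|_\circ\le1$. We first fix $a$ and one triple.

*Step 2: the mean.* Let $e=\varepsilon+c\mathbf 1+\bar f(\mathbf x)$. Let $e^{i,t}$ be $e$ with its $i$-th coordinate replaced by $\varepsilon_i+c+t$, and put $\psi(t)=\sum_iF_i(e^{i,t})$. For an independent input $X$,

$$\mathbb EZ=\mathbb E[\psi(\bar f(X))\,\bar v(X)].$$

By Lemma 2(ii), for $|t|\le2B$,

$$|\psi'(t)-d|\le|\psi'(t)-\operatorname{div}F(e)|+|\operatorname{div}F(e)-d|\le28NB/h^3 .$$

Given the $x_i$, the standard deviation of $\psi(\bar f(X))-d\bar f(X)$ is therefore at most $28NBa/h^3$. Since $\bar v(X)$ has mean zero and variance at most one,

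$$|\mathbb EZ-d\langle\Sigma f,v\rangle_K|\le28NBa/h^3. \tag{A3}$$

*Step 3: concentration.* For a fixed vector $b\in\mathbb R^N$, put $J=\langle b,F\rangle$ and $\tilde J=\langle b,\tilde F\rangle$. Let $\mathbf u_j$ be the $j$-th coordinate vector. A Gaussian change of measure gives

$$\partial_jJ(e+t\mathbf u_j)=\mathbb E\big[\partial_j\tilde J(e+hW)\exp(tW_j/h-t^2/2h^2)\big].$$

By the Cauchy–Schwarz inequality and Lemma 2(i),

$$\sum_j\sup_{|t|\le2h}|\partial_jJ(e+t\mathbf u_j)|^2\le\exp(4)\,\mathbb E|\nabla\tilde J(e+hW)|^2\lesssim|b|^2/h^4. \tag{A4}$$

Resampling $x_j$ as $x_j'$ changes only the $j$-th coordinate of $e$, by at most $2\|f\|_K\le2h$. Moreover,

$$Z-Z^{(j)}=\langle\bar v(\mathbf x),G-G^{(j)}\rangle+G_j^{(j)}\big(v(x_j)-v(x_j')\big).$$

Apply (A4) to the first term with $b=\bar v(\mathbf x)$. For the second, use $|G_j^{(j)}|\le|G_j|+8\|f\|_K/h^2$ and

$$\mathbb E'(v(x_j)-v(x_j'))^2\le\min\{4/\lambda_0,\ 1+\bar v(x_j)^2\}.$$

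Since $|G|\le4|\bar f(\mathbf x)|/h^2$ and $\|f\|_K^2\le a^2/\lambda_0$, we obtain

$$V\lesssim\frac{a^2}{h^4\lambda_0}\sum_jY_j,\qquad Y_j=1+\bar v(x_j)^2+\bar f(x_j)^2/a^2 .$$

The $Y_j$ are independent, with $0\le Y_j\le9/\lambda_0$ and $\mathbb EY_j\le3$. Hence $\mathbb E\exp(tY_j)\le\exp(6t)$ for $0\le t\le\lambda_0/9$. Apply Lemma A1 with $s=\pm c_0\delta\lambda_0h^2/a$ for a small absolute constant $c_0$. Markov's inequality gives, for an absolute $c_1>0$,

$$\mathbb P\big(|Z-\mathbb EZ|>N\delta a/h^2\big)\le2\exp(-c_1\delta^2N\lambda_0). \tag{A5}$$

*Step 4: uniformity.* Split an element of the unit ball of $\|\cdot\|_\circ$ at the eigenvalue $\lambda_-$. The part with larger eigenvalues lies in a space of dimension $O(\lambda_-^{-\beta})$. The other part has $\|\cdot\|_-$-norm at most $\sqrt2\,\delta$. So every subset of this ball contains a $6\delta$-net for $\|\cdot\|_-$ of cardinality $\exp(O(\lambda_-^{-\beta}\log N))$.

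Take such nets for $v$ and for $f/a$, and a grid of mesh $\delta\lambda_0^r$ for $c$. Over all $a$, the logarithm of the number of triples is $O(\delta^{-2}\lambda_0^{-\beta}\log N)$. On the other hand, by (11),

$$\delta^2N\lambda_0\asymp\delta^2\nu^{-2}\lambda_0^{-\beta}\ge\delta^{-4}\lambda_0^{-\beta}.$$

Thus (A3), (A5) and a union bound prove (A2) on the nets.

On the event (A1), passing from a triple to a nearest net point changes $Z$ by $O(N\delta a/h^2)$, because $F$ is $4h^{-2}$-Lipschitz. The same bound holds for $d\langle\Sigma f,v\rangle_K$, because $|d|\le4N/h^2$. This proves (A2). □
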